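# Assessing a Data-Adaptively Identified Subgroup without Sample Splitting: A Sharp Prevalence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroups are often found by running a flexible algorithm on all available patients, which leaves no outcomes for validating the result. We determine how small such a subgroup can be before its treatment effect can no longer be estimated. We consider independent and identically distributed patients, a randomized treatment and bounded outcomes. The algorithm is arbitrary, but it must be possible to rerun it. Suppose that the covariate distribution is known and that the sample size is Poisson with mean $n$, independently of the records. Then uniformly consistent estimation is possible for every algorithm reporting subgroups of prevalence at least $\pi_n$ if and only if $n^{1/4}\pi_n\to\infty$. The minimax prevalence-weighted squared error has order $n^{-1/4}$, and an explicit procedure with about $\sqrt n$ reruns attains it. If the covariate distribution is unknown and $2u$ additional covariate records without outcomes are available, the order is $n^{-1/4}+1/(u+1)$. The lower bound $n^{-1/4}$ uses real-valued outcomes. For binary outcomes, we locate the threshold only between $n^{-1/3}$ and $n^{-1/4}$.

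## 1 Introduction

### 1.1 Motivation and objectives

Guo, Wei, Liu, Cai, Wu and Wang [8] ask which patients are most vulnerable to type II diabetes under statin use. They correct the winner's curse by a calibrated bootstrap, building on Guo and He [7], for a fixed number of predefined subgroups. They leave open the case in which the subgroups are themselves identified from the data.

Existing approaches to that case impose restrictions. Sample splitting [2] evaluates a subgroup found from part of the data, so it does not apply once a subgroup has been found from all of it. Simultaneous inference [3] pays for the complexity of the search and is vacuous when the search is unrestricted. Conditional and locally adaptive intervals [1, 16, 18] concern the winner among a given list of estimates. Perturbation corrections [9, 13] exploit the structure of the optimization that selects the winner. In the other direction, parity examples show that the performance of a general learning algorithm cannot be assessed from its training data [6, 12].

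These results do not say where the boundary lies. We therefore pursue three objectives: (i) finding conditions on the study design under which the output of every algorithm can be assessed, (ii) constructing an estimator and a confidence interval under those conditions, and (iii) determining how small a subgroup any method can assess.

### 1.2 Overview of research methods and findings

Two features of the design decide the question. One is the variability of the sample size, which we measure by the number $m$ of values over which it is spread. The other is the amount of information about the covariate distribution, which we measure by the number $2u$ of additional covariate records.

Our main result, Theorem 3, is that for regular sample size distributions the minimax prevalence-weighted squared error has order

$$
m^{-1/2}+\frac1{u+1}.
$$

Poisson enrollment has $m\asymp\sqrt n$. With a known covariate distribution, the worst-case inflation of the standard error is then of exact order $n^{3/8}$, and the critical prevalence is $n^{-1/4}$.

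The upper bound comes from replaying the last stage of enrollment. We rerun the algorithm after each patient and use the next patient to correct a working effect function on the reported subgroup. The working function can be seriously wrong at only a limited number of steps, and a random sample size is unlikely to end on one of them.

Several ingredients of this argument are classical. Testing on the next observation is progressive validation [4]; see also [14]. The potential argument is that of online gradient descent [5]. Correcting a predictor on sets chosen by another algorithm is the idea of multicalibration [10]. Random sample sizes play a related role in online-to-batch conversion [11] and in the pinning lemma [15, 17]. Here these tools are used to evaluate the final subgroup, for which no subsequent patient exists.

The matching lower bound needs a new construction. Placing parity examples in disjoint strata gives only $n^{-1/3}$, because each stratum has its own fluctuating sample size. We obtain $n^{-1/4}$ from many overlapping strata, almost all of which are learned exactly.

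## 2 Study design and model setup

### 2.1 Study design

The records $O_i=(X_i,A_i,Y_i)$ are independent and identically distributed. Here $X_i$ is a covariate with distribution $Q$, $A_i\in\{0,1\}$ is the treatment, and $Y_i=Y_i(A_i)$, with potential outcomes in $[0,1]$. We observe $O_1,\dots,O_N$, where $N$ is independent of the records.

**Assumption 1.** The treatment is a fair coin, independent of $(X,Y(0),Y(1))$.

**Assumption 2.** The probabilities $p(t)=\mathbb P(N=t)$ are unimodal in $t$, and $\max_t p(t)\le 1/m$ for a known integer $m\ge1$.

For Poisson $N$ with mean $n\ge1$, Fourier inversion gives $\max_t p(t)\le n^{-1/2}$, so we can take $m=\lfloor\sqrt n\rfloor$. A fixed sample size has $m=1$.

We consider two settings for the covariates.

* **Known $Q$.** An example is sampling with replacement from a cohort whose baseline covariates are all on file. We denote this setting by $u=\infty$.
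* **Unknown $Q$.** We have $2u$ further independent draws from $Q$. They have no outcomes, and the algorithm has not seen them.

### 2.2 Model setup

Let $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$. For a set $S$ with $Q(S)>0$ and a function $f$, write

$$
f[S]=\frac1{Q(S)}\int_S f\,dQ,\qquad \beta(S)=\tau[S].
$$

Thus $Q(S)$ is the prevalence of the subgroup and $\beta(S)$ is its average treatment effect.

An *algorithm* $\mathcal A$ measurably maps each finite sequence of records to a set of positive prevalence. Any independent random seeds it uses are treated as fixed. The reported subgroup is $\widehat S=\mathcal A(O_1,\dots,O_N)$, and our target is $\beta(\widehat S)$. We measure the error of an estimator by

$$
\mathcal R(\widehat\beta)=\mathbb E\Big[Q(\widehat S)\{\widehat\beta-\beta(\widehat S)\}^2\Big].
$$

The weight puts subgroups of different sizes on a common scale. For a prespecified subgroup and Poisson enrollment, this risk is $O(1/n)$.

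### 2.3 Challenges in statistical inference

The following version of the parity examples in [6, 12] shows why some condition on the design is necessary.

**Example 1 (Fixed sample size).** Let $N=n$, and let $X=(x_0,z)$ be uniform on $\mathbb F_2\times\mathbb F_2^{n+1}$. For an unknown vector $\theta$, set $Y(1)=x_0+\langle z,\theta\rangle \pmod 2$ and $Y(0)=1-Y(1)$. The algorithm finds a vector $\widehat\theta$ that fits all records and reports

$$
\widehat S=\{x:\ x_0+\langle z,\widehat\theta\rangle=1\}.
$$

This subgroup has prevalence $1/2$. Its effect is $1$ if $\widehat\theta=\theta$ and $0$ otherwise. With probability at least $1-\sum_{i=0}^{n-1}2^{i-n-1}\ge1/2$, the $n$ equations are linearly independent and exactly two vectors fit the data. Under a uniform prior on $\theta$, the two values of the effect are then equally likely.

This example is tuned to one sample size. The question is how many consecutive sample sizes a single population can make ambiguous.

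## 3 Methodology

Define the pseudo-outcome $\Gamma_i=(2A_i-1)(2Y_i-1)$. Under Assumption 1, $|\Gamma_i|\le1$ and $\mathbb E(\Gamma_i\mid X_i)=\tau(X_i)$. If $Q$ is unknown, suppose that $u\ge1$ and divide the additional covariates into two samples of size $u$.

**Step 1 (Reruns on nested samples).** For $(N-m+1)_+\le t<N$, compute $S_t=\mathcal A(O_1,\dots,O_t)$. If $Q$ is known, put $q_t=Q(S_t)$. Otherwise put $q_t=(B_t+2)/u$, where $B_t$ counts the members of the first additional sample in $S_t$.

**Step 2 (Sequential calibration).** Let $\eta=1/(2\sqrt m)$. For each $j=0,\dots,m-1$, start at time $s=(N-j)_+$ with the function $\mu_s=0$. For $t=s,\dots,N-1$, set

$$
\mu_{t+1}=\operatorname{clip}\left(\mu_t+\frac{\eta}{q_t}\{\Gamma_{t+1}-\mu_t(X_{t+1})\}\,\mathbf 1\{X_{t+1}\in S_t\}\,\mathbf 1_{S_t}\right), \tag{1}
$$

where clip denotes pointwise truncation to $[-1,1]$. Let $\widetilde\mu$ be the average of the $m$ resulting functions $\mu_N$.

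The function $\widetilde\mu$ need not be a consistent estimator of $\tau$. Only its average over $\widehat S$ matters.

**Step 3 (Estimate and confidence interval).** If $Q$ is known, report $\widetilde\beta=\widetilde\mu[\widehat S]$ and the interval

$$
\widetilde\beta\ \pm\ \frac{2m^{-1/4}}{\sqrt{\alpha\,Q(\widehat S)}}. \tag{2}
$$

If $Q$ is unknown, let $\widetilde\beta$ be the average of $\widetilde\mu$ over the members of the second additional sample in $\widehat S$, or zero if there are none.

## 4 Theoretical justification

### 4.1 A guarantee for every algorithm

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every algorithm and every distribution of the records.*

*(a) If $Q$ is known, then $\mathcal R(\widetilde\beta)\le4/\sqrt m$, and the interval (2) covers $\beta(\widehat S)$ with probability at least $1-\alpha$.*

*(b) If $Q$ is unknown and $u\ge1$, then $\mathcal R(\widetilde\beta)\le32/\sqrt m+20/u$.*

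These statements average over $N$. By Example 1, they cannot hold conditionally on $N$. Taking $N$ uniform shows that, with $Q$ known, the average risk over any $m$ consecutive fixed sample sizes is at most $4/\sqrt m$.

The procedure extends to observational data.

**Corollary 1.** *Suppose that $Q$ is known and Assumption 2 holds. Suppose also that treatment is unconfounded given $X$, with propensity $0<e(X)<1$. Let $\widehat e_s$ be any estimate based on the first $s$ records, with values in $[\zeta,1-\zeta]$ for some $\zeta\in(0,1/2]$. In the pass starting at $s$, use*

$$
\Gamma_i=2\zeta\left\{\frac{A_i}{\widehat e_s(X_i)}-\frac{1-A_i}{1-\widehat e_s(X_i)}\right\}\Big(Y_i-\frac12\Big),
$$

*and divide the final estimate by $2\zeta$. Then*

$$
\mathcal R(\widetilde\beta)^{1/2}\le\frac{m^{-1/4}+\Delta}{\zeta},\qquad
\Delta^2=\frac1m\sum_{j=0}^{m-1}\mathbb E\|\widehat e_{(N-j)_+}-e\|_{L^2(Q)}^2 .
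$$

Under Poisson enrollment, a propensity error of order $n^{-1/8}$ therefore leaves the rate unchanged.

### 4.2 Limits for every method

We call an algorithm *unassessable* over a family of distributions if both of the following hold.

* Every estimator has $\mathbb P\{|\widehat\beta-\beta(\widehat S)|\ge1/3\}\ge0.48$ under some distribution in the family.
* Every interval with coverage at least $0.9$ throughout the family has, under some distribution in the family, length at least $0.7$ with probability at least $3/4$.

The estimator and the interval may be randomized, may use complete knowledge of the algorithm, and may require unlimited computation.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $N$ have mean $n\ge1$ and standard deviation at most $v$, where $v\ge1$. In each case below, there are a finite family satisfying Assumption 1 and an algorithm that is unassessable over it, although its subgroups always have at least the stated prevalence.*

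| Case | Covariate distribution | Outcomes | Prevalence |
|---|---|---|---|
| (a) | known, uniform on $[0,1]$ | in $[0,1]$ | $c\,v^{-1/2}$ |
| (b) | known, uniform on $[0,1]$ | binary | $c\min(v^{-1/2},n^{-1/3})$ |
| (c) | unknown, with $2u$ additional draws | binary | $c/(u+1)$ |

Case (c) with $u=0$ shows that a random sample size is not enough by itself. Without additional covariate information, even subgroups of constant prevalence can be unassessable.

### 4.3 The minimax rate and the prevalence threshold

Let

$$
\mathcal R^*=\sup_{\mathcal A}\ \inf_{\widehat\beta}\ \sup_P\ \mathcal R(\widehat\beta),
$$

where $P$ ranges over distributions satisfying Assumption 1 with covariates and outcomes in $[0,1]$. When $u=\infty$, we fix $Q$ to be uniform. A subgroup with zero prevalence under $P$ contributes zero loss.

**Theorem 3.**

*(a) Suppose that Assumption 2 holds, $\mathbb EN\ge1$, and $N$ has standard deviation at most $\kappa m$ for some $\kappa\ge1$. For every $u\in\{0,1,\dots,\infty\}$,*

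$$
c_\kappa\Big(m^{-1/2}+\frac1{u+1}\Big)\le\mathcal R^*\le40\Big(m^{-1/2}+\frac1{u+1}\Big),
$$

*where $c_\kappa>0$ depends only on $\kappa$.*

*(b) Let $N$ be Poisson with mean $n\to\infty$, let $Q$ be known and uniform, and let $\pi_n\in(0,1]$. Every sequence of algorithms reporting subgroups of prevalence at least $\pi_n$ admits an estimator of $\beta(\widehat S)$ that is consistent uniformly in $P$ if and only if $n^{1/4}\pi_n\to\infty$.*

By Theorem 2(b) and (c), the rate in part (a) is also sharp for binary outcomes whenever $m\ge n^{2/3}$ or $u\le\sqrt m$.

## 5 Discussion

The extension left open in [8] is possible without any assumption on the stability or complexity of the search. Under Poisson enrollment and a known covariate distribution, it requires subgroups of prevalence well above $n^{-1/4}$, and in the worst case no method can improve on that order.

The results have three limitations.

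First, they describe worst-case limits, and the convergence is slow. At the cohort size $17{,}023$ of [8], the 95% interval (2) is uninformative. When outcomes can still be held out, or when the search has a simple structure, the methods of Section 1.1 are preferable. Our target is also an average treatment effect, whereas [8] studies conditional log odds ratios.

Second, the distributions in Theorem 2(a) store a large amount of information in the fine digits of the outcome. We have not determined the threshold for a single binary outcome under Poisson enrollment with known $Q$. It lies between $n^{-1/3}$ and $n^{-1/4}$.

Third, we have not determined the exact error at each prevalence above the threshold. For $n^{-1/4}\le\pi\le1/2$, Theorem 1 and Appendix C place its order between $(n^{1/4}\pi)^{-1}$ and $(n^{1/4}\pi)^{-1/2}$.

# Appendix

## A Proofs of Theorem 1 and Corollary 1

Norms and inner products of functions are those of $L^2(Q)$. We extend the records to an infinite independent sequence.

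### A.1 Error along a fixed window

**Lemma 1.** *Start (1) at a deterministic time $s\ge0$, and put $\ell_t=Q(S_t)\{\mu_t[S_t]-\beta(S_t)\}^2$. Then*

$$
\sum_{t=s}^{s+m-1}\mathbb E\ell_t\le H,\qquad
H=\begin{cases}2\sqrt m,&Q\text{ known},\\ 8\sqrt m+4m/u,&Q\text{ unknown}.\end{cases}
$$

*Proof.* Let $\mathcal F_t$ be generated by $O_1,\dots,O_t$ and the first additional sample. Put $r_t=Q(S_t)/q_t$, and let $D_t$ be the function added to $\mu_t$ in (1). Since $O_{t+1}$ is independent of $\mathcal F_t$,

$$
\mathbb E\big[\{\Gamma_{t+1}-\mu_t(X_{t+1})\}\mathbf 1\{X_{t+1}\in S_t\}\mid\mathcal F_t\big]
=-Q(S_t)\{\mu_t[S_t]-\beta(S_t)\}.
$$

Together with $|\Gamma_{t+1}-\mu_t(X_{t+1})|\le2$, this gives

$$
\mathbb E\{\langle\mu_t-\tau,D_t\rangle\mid\mathcal F_t\}=-\eta r_t\ell_t,
\qquad
\mathbb E(\|D_t\|^2\mid\mathcal F_t)\le4\eta^2r_t^2.
$$

Truncation cannot increase the distance to $\tau$, because $|\tau|\le1$. Hence

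$$
\mathbb E\|\mu_{t+1}-\tau\|^2\le\mathbb E\|\mu_t-\tau\|^2-2\eta\,\mathbb E(r_t\ell_t)+4\eta^2\,\mathbb Er_t^2. \tag{3}
$$

If $Q$ is known, then $r_t=1$. Otherwise, given $S_t$, the count $B_t$ is binomial with parameters $u$ and $a=Q(S_t)$. Shifting the index in the binomial sum gives

$$
\mathbb E(r_t^2\mid S_t)\le u^2a^2\,\mathbb E\Big\{\frac1{(B_t+1)(B_t+2)}\,\Big|\,S_t\Big\}\le\frac{u^2}{(u+1)(u+2)}\le1.
$$

In both cases, summing (3) and using $\|\tau\|\le1$ yields

$$
\sum_{t=s}^{s+m-1}\mathbb E(r_t\ell_t)\le\frac{1+4m\eta^2}{2\eta}=2\sqrt m.
$$

This proves the first case.

For the second case, $\ell_t\le4a$ implies $\ell_t\le4r_t\ell_t+4a\mathbf 1\{r_t<1/4\}$. It therefore suffices to show that $a\,\mathbb P(r_t<1/4\mid S_t)\le1/u$. This is immediate if $ua\le1$. If $ua>1$, the event $r_t<1/4$ implies $B_t-ua>ua$, which has probability at most $1/(ua)$ by Chebyshev's inequality. ∎

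### A.2 Proof of Theorem 1

For an integer $s$, let $e(s,t)$ be $\mathbb E\ell_t$ for the pass started at $s_+$. Set $p(t)=e(s,t)=0$ for $t<0$. By Jensen's inequality, the independence of $N$, and Lemma 1,

$$
\begin{aligned}
\mathbb E\big[Q(\widehat S)\{\widetilde\mu[\widehat S]-\beta(\widehat S)\}^2\big]
&\le\frac1m\sum_{s\in\mathbb Z}\ \sum_{t=s}^{s+m-1}p(t)\,e(s,t)\\
&\le\frac Hm\sum_{s\in\mathbb Z}\ \max_{s\le t<s+m}p(t).
\end{aligned}
$$

Fix a mode of $p$. Exactly $m$ windows contain it. In every other window, the maximum is attained at the endpoint nearest the mode. The last sum therefore equals $1+(m-1)\max_tp(t)\le2$, and

$$
\mathbb E\big[Q(\widehat S)\{\widetilde\mu[\widehat S]-\beta(\widehat S)\}^2\big]\le 2H/m. \tag{4}
$$

This proves the risk bound in (a). Markov's inequality gives the coverage of (2).

For (b), condition on everything except the second additional sample, and let $B$ count its members in $\widehat S$. Given $B$, the mean squared difference between $\widetilde\beta$ and $\widetilde\mu[\widehat S]$ is at most $1/\max(B,1)\le2/(B+1)$. The conditional expectation of $1/(B+1)$ is at most $1/\{(u+1)Q(\widehat S)\}$. Thus

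$$
\mathbb E\big[Q(\widehat S)\{\widetilde\beta-\widetilde\mu[\widehat S]\}^2\big]\le2/u.
$$

Combining this with (4) gives $\mathcal R(\widetilde\beta)\le4H/m+4/u=32/\sqrt m+20/u$. ∎

### A.3 Proof of Corollary 1

Condition on the first $s$ records. The subsequent pseudo-outcomes lie in $[-1,1]$. Write their regression function as $2\zeta\tau_s$. By unconfoundedness,

$$
|\tau_s-\tau|\le\frac12\Big|\frac e{\widehat e_s}-1\Big|+\frac12\Big|\frac{1-e}{1-\widehat e_s}-1\Big|\le\frac{|\widehat e_s-e|}{\zeta}.
$$

Lemma 1 applies conditionally, with $2\zeta\tau_s$ in place of $\tau$. By the argument for (4), the rescaled estimator has root risk at most $m^{-1/4}/\zeta$ for the target $m^{-1}\sum_j\tau_{(N-j)_+}[\widehat S]$. By the Cauchy–Schwarz inequality,

$$
Q(\widehat S)^{1/2}\,\big|\tau_s[\widehat S]-\beta(\widehat S)\big|\le\|\tau_s-\tau\|.
$$

Jensen's and Minkowski's inequalities complete the proof. ∎

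## B Proof of Theorem 2

### B.1 Two lemmas

**Lemma 2.** *Place a prior on a finite family of distributions. Suppose that, on an event determined by the observations and having probability at least $0.96$, each of the events $\{\beta(\widehat S)\ge0.8\}$ and $\{\beta(\widehat S)\le0.1\}$ has posterior probability $1/2$. Then the algorithm is unassessable over the family.*

*Proof.* On that event, any estimate is off by at least $0.35$ with posterior probability at least $1/2$. Its prior-averaged probability of such an error is therefore at least $0.48$.

On the same event, an interval shorter than $0.7$ misses with posterior probability at least $1/2$. If its coverage is at least $0.9$, then it has length at least $0.7$ with prior-averaged probability at least $0.96-0.2=0.76$. In each case, some member of the family attains at least the average. ∎

**Lemma 3.** *Consider a matrix over $\mathbb F_2$ with $C\ge0$ rows, infinitely many columns and independent uniform entries. Let $T$ be the largest integer such that the first $T$ columns are linearly independent. Then $T\le C$ and $\mathbb P(T=C-j)\le2^{-j}$ for $j\ge0$. The matrix formed by the first $R$ columns has a nonzero kernel if and only if $R>T$, and the kernel has dimension one if $R=T+1$.*

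*Proof.* The event $T=i$ requires column $i+1$ to lie in the $i$-dimensional span of the preceding columns. This has conditional probability $2^{i-C}$. The other statements follow from the definition of $T$. ∎

In each construction below, a *block* has an unknown binary vector, its *key*, and each patient belonging to the block reveals one uniformly random linear equation in that key. We call a block *unresolved* if its coefficient matrix has a nonzero kernel, and *ambiguous* if the kernel has dimension one. These properties do not depend on the keys.

The keys receive independent uniform priors. Their posteriors are then independent and uniform on the respective solution sets. Outside the event specified in each construction, and on data that fit no keys, the algorithm reports the whole population.

### B.2 Proof of part (a)

Set

$$
\delta=\frac1{4\sqrt v},\qquad \rho=1-\delta,\qquad \lambda=\frac{\delta}{10800},\qquad
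g_t=(1-\lambda\delta)^t,\qquad K=\Big\lceil\frac8{\delta g_n}\Big\rceil.
$$

**Step 1. The population.** There are $K$ blocks, with key lengths $R_1,\dots,R_K$ to be chosen. Each patient has mutually independent covariates

$$
x_0\sim\operatorname{Bernoulli}(1/2),\qquad a_k\sim\operatorname{Bernoulli}(\lambda),\qquad z_k\sim\operatorname{Unif}(\mathbb F_2^{R_k}),\qquad k\le K.
$$

The patient belongs to block $k$ if $a_k=1$. These covariates take finitely many values, so they can be realized as functions of one uniform variable on $[0,1]$.

For keys $\theta=(\theta_1,\dots,\theta_K)$, define the bits

$$
w_k=a_k\langle z_k,\theta_k\rangle,\qquad h_\theta(x)=x_0+\sum_kw_k\pmod2,
$$

and the real-valued outcomes

$$
Y(1)=0.9\,h_\theta(x)+0.1\sum_{k=1}^K2^{-k}w_k,\qquad Y(0)=1-Y(1).
$$

Then $\tau\in[0.8,1]$ where $h_\theta=1$, and $\tau\in[-1,-0.8]$ where $h_\theta=0$. Given $(X,A)$, observing $Y$ is equivalent to observing $(w_1,\dots,w_K)$. Each patient thus reveals exactly one equation for each block to which the patient belongs.

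**Step 2. Choice of the key lengths.** Draw the lengths independently, with $\mathbb P(R_k=r)=\delta\rho^{r-1}$ for $r\ge1$. Generate each $z_k$ as the first $R_k$ entries of an infinite uniform binary vector.

Condition on $N=t$. The blocks are independent. Block $k$ contains $C_k\sim\operatorname{Binomial}(t,\lambda)$ patients, so $\mathbb E\rho^{C_k}=g_t$. Define $T_k$ as in Lemma 3; it is independent of $R_k$. Since $\rho\ge3/4$,

$$
g_t\le\mathbb E\rho^{T_k}\le g_t\sum_{j\ge0}(2\rho)^{-j}\le3g_t.
$$

The geometric distribution of $R_k$ now gives

$$
\begin{aligned}
\mathbb P(k\text{ is unresolved}\mid N=t)&=\mathbb E\rho^{T_k}\le3g_t,\\
\mathbb P(k\text{ is ambiguous}\mid N=t)&\ge\delta\,\mathbb E\rho^{T_k}\ge\delta g_t.
\end{aligned} \tag{5}
$$

By Chebyshev's inequality, $|N-n|\le10v$ with probability at least $0.99$. For $t$ in this range, $1/2\le g_t/g_n\le2$, because

$$
(1-\lambda\delta)^{10v}\ge1-10v\lambda\delta\ge1/2.
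$$

For such $t$, (5) shows that the probability of having no ambiguous block is at most $\exp(-K\delta g_t)\le e^{-4}<0.02$.

Let $U$ be the number of unresolved blocks. Since $K\le9/(\delta g_n)$, (5) also gives $\mathbb E(U\mid N=t)\le54/\delta$. By Markov's inequality, $U\le5400/\delta=1/(2\lambda)$ with conditional probability at least $0.99$.

Consequently, the event

$$
\mathcal E=\{\text{some block is ambiguous, and }\lambda U\le1/2\}
$$

has probability at least $0.96$ on average over the lengths. Fix lengths for which its probability is at least $0.96$. The keys now index a finite family of distributions.

**Step 3. The reported subgroup.** On $\mathcal E$, let $k^*$ be the first ambiguous block, and let $\widehat\theta$ be the lexicographically first collection of keys that fits the data. Report

$$
\widehat S=\{x:\ a_{k^*}=1,\ \ a_k=0\text{ for every other unresolved }k,\ \ h_{\widehat\theta}(x)=1\}.
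$$

Because $x_0$ is an independent fair bit, the last condition has $Q$-probability $1/2$ and is independent of all $(a_k,z_k)$. Hence

$$
Q(\widehat S)=\frac\lambda2(1-\lambda)^{U-1}\ge\frac\lambda4,
$$

which is a universal constant times $v^{-1/2}$.

**Step 4. Its effect.** The keys of all resolved blocks are known. On $\widehat S$, therefore,

$$
h_\theta(x)=1+\langle z_{k^*},\theta_{k^*}-\widehat\theta_{k^*}\rangle\pmod2.
$$

With posterior probability $1/2$, $\theta_{k^*}=\widehat\theta_{k^*}$. Then $h_\theta=1$ throughout $\widehat S$, and $\beta(\widehat S)\ge0.8$. Otherwise, $h_\theta$ is a fair bit under $Q(\cdot\mid\widehat S)$, and $|\beta(\widehat S)|\le0.1$. Lemma 2 applies. ∎

### B.3 Proof of part (b)

Divide the population into $K$ disjoint blocks of equal prevalence. In block $k$, a patient has an independent fair bit $x_0$ and a uniform vector $z\in\mathbb F_2^{R_k}$. Set $Y(1)=x_0+\langle z,\theta_k\rangle\pmod2$ and $Y(0)=1-Y(1)$.

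Define $C_k$ and $T_k$ as before. The count $C_k$ has mean $n/K$ and variance at most $n/K+v^2/K^2$. Lemma 3 gives $\mathbb E(C_k-T_k)^2\le\sum_jj^22^{-j}=6$. Thus

$$
\big\{\mathbb E(T_k+1-n/K)^2\big\}^{1/2}\le b,\qquad b=\sqrt{n/K}+v/K+4.
$$

Let $I$ be the set of positive integers within $10b$ of $n/K$, so that $|I|\le21b$. By Chebyshev's inequality, $\mathbb P(T_k+1\notin I)\le0.01$. By Markov's inequality, with probability at least $0.98$, at least half of the blocks have $T_k+1\in I$.

Draw the lengths independently and uniformly from $I$. On the preceding event, the probability that no block is ambiguous is at most $\exp\{-K/(42b)\}$. Take

$$
K=\big\lceil C_0\max(n^{1/3},v^{1/2})\big\rceil,
$$

with a universal constant $C_0$ large enough that $K\ge168b$. We can then fix lengths for which an ambiguous block exists with probability at least $0.96$.

Within the first ambiguous block, choose a fitting key and report the subgroup of Example 1. Its prevalence is $1/(2K)$, and its effect is $1$ or $0$ with equal posterior probabilities. Lemma 2 applies. ∎

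### B.4 Proof of part (c)

Use overlapping blocks as in B.2, now with $\lambda=1/\{200(u+1)\}$. Include the bits $w_k=a_k\langle z_k,\theta_k\rangle$ among the covariates, so that $Q$ depends on the keys. Set $Y(1)=x_0$ and $Y(0)=1-x_0$.

Draw the lengths independently with $\mathbb P(R_k=r)=2^{-r}$. Given $N=t$, the blocks are independent, and each is ambiguous with the same positive probability. By dominated convergence, we can choose $K$, and then fix the lengths, so that the $N$ records leave an ambiguous block with probability at least $0.98$. The covariate space is then finite and can be embedded in $[0,1]$.

For the first ambiguous block $k^*$ and a fitting key $\widehat\theta_{k^*}$, report

$$
\widehat S=\{x:\ a_{k^*}=1,\ \ x_0=1+w_{k^*}+\langle z_{k^*},\widehat\theta_{k^*}\rangle\pmod2\}.
$$

Its prevalence is $\lambda/2$ under every key. Its effect is $1$ if $\widehat\theta_{k^*}=\theta_{k^*}$ and $0$ otherwise.

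With probability at least $1-2u\lambda\ge0.99$, none of the additional covariate records belongs to block $k^*$. In that case the posterior of its key remains uniform on two points. Lemma 2 applies. ∎

## C Proof of Theorem 3

**Part (a).** For $u\ge1$, the upper bound follows from Theorem 1. Sets of zero prevalence contribute zero to every term in its proof. For $u=0$, the estimator $0$ has risk at most $1$.

If an algorithm is unassessable and its subgroups have prevalence at least $\pi$, then every estimator has worst-case risk at least $0.48\,\pi/9$. Theorem 2(a), with $v=\kappa m$, thus gives a lower bound of order $(\kappa m)^{-1/2}$. This bound holds for every $u$, because additional covariates are independent of the keys in that construction. For finite $u$, Theorem 2(c) gives a lower bound of order $1/(u+1)$. The larger of the two bounds is at least half their sum.

**Part (b).** Theorem 1(a) gives

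$$
\mathbb E\{\widetilde\beta-\beta(\widehat S)\}^2\le\frac4{\pi_n\lfloor\sqrt n\rfloor^{1/2}},
$$

which proves sufficiency.

For necessity, suppose that $n^{1/4}\pi_n$ is bounded along a subsequence. Then eventually $\pi_n\le1/2$ along it. Use the construction of B.2 with $v=\sqrt n$.

On $\mathcal E$, the patients belonging to no unresolved block have prevalence $(1-\lambda)^U\ge1/2$. They lie outside $\widehat S$, and the data determine $\tau$ on them exactly. Since $Q$ has no atoms, we can choose among them a set $S'$ of prevalence $\pi_n$. Let the algorithm report $\widehat S\cup S'$ on $\mathcal E$, and the whole population otherwise.

On $\mathcal E$, the posterior of the reported effect gives probability $1/2$ to each of two sets separated by at least

$$
\frac{0.7\,Q(\widehat S)}{Q(\widehat S)+\pi_n}\ \ge\ \frac{0.7\lambda}{\lambda+4\pi_n}.
$$

Since $\lambda$ is a constant multiple of $n^{-1/4}$, this separation is bounded away from zero along the subsequence. As in Lemma 2, every estimator errs by at least half of it with probability at least $0.48$ under some distribution. Uniform consistency is therefore impossible. ∎
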